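# Multiplier rules for proper efficient solutions of closed convex set-valued optimization without normal compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the constraint cones for which the Fritz John rule, and the Kuhn–Tucker rule under assumption (C) of Gong, Dong and Wang, hold at all Henig efficient pairs of all closed convex set-valued problems in Banach spaces. They are the cones whose dual contains no sequence of nonzero functionals whose bounded positive tail combinations all tend weak\* to zero. For the positive cone of a Banach lattice, this means that no positive operator maps the lattice onto $c_0$ or onto an infinite-dimensional reflexive Banach lattice. For the Orlicz space of an N-function over $[0,1]$, $\mathbb N$ or $[0,\infty)$, it means that the corresponding lower Matuszewska–Orlicz index is infinite. In particular, the rules hold for some cones, necessarily in nonseparable spaces, that are not sequentially normally compact.

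*Keywords:* Set-valued optimization; Proper efficiency; Constraint qualification; Sequential normal compactness; Orlicz space

## 1. Introduction

Multiplier rules in vector set-valued optimization are usually proved by separating two convex sets, with the help of an interior point of the cone $D$ that orders the constraint space. Corley [1] obtained a Fritz John rule in this way. Gong, Dong and Wang [2] used set-valued epiderivatives to obtain such rules for Henig efficient, globally proper efficient and $f$-efficient pairs. For convex data they derived necessary and sufficient conditions under their assumption (C), which asks that each nonzero positive functional be negative at some constraint value of some feasible point. This assumption makes sense for every cone, but all the necessary conditions in [2] also require $\operatorname{int}D\ne\emptyset$. We ask exactly how far that requirement can be relaxed.

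Cones without interior have been treated in two ways. The first uses generalized interiors, following Borwein and Lewis [3], and imposes conditions on the individual problem; see the survey of Boţ and Csetnek [4]. The second imposes a compactness condition on the cone. Borwein, Lucet and Mordukhovich [5] characterized the compactly epi-Lipschitzian convex sets, and Zheng and Ng [6] proved multiplier rules for closed multifunctions using dually compact cones. Both conditions imply sequential normal compactness (SNC), used by Mordukhovich [7] and by Bao and Mordukhovich [8]. Fabian and Mordukhovich [9] showed that SNC can be strictly weaker than its topological counterpart in nonseparable spaces. For the positive cone of a Banach lattice, SNC is the dual positive Schur property studied by Wnuk [10]. To our knowledge, it is the weakest condition on the cone alone that has been used to guarantee nonzero continuous multipliers.

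In this paper we find the exact condition for problems with closed convex epigraph in Banach spaces, and we show that it is strictly weaker than SNC. When the condition holds, the characterizations in [2] remain true for these problems. When it fails, there is such a problem in one real variable that satisfies (C) and has no Fritz John multipliers. We express the condition for Banach lattices in terms of positive surjections, and we decide it for the Orlicz spaces of N-functions over $[0,1]$, $\mathbb N$ and $[0,\infty)$. For example, it holds for the positive cone of the Orlicz sequence space defined by $t^2e^{-1/t}$, which is not SNC.

Two of our arguments adapt ideas from Banach space theory. Lemma 3.1 and Proposition 3.1 are one-sided counterparts of the selection of weak\* basic sequences by Johnson and Rosenthal [11] and of the criteria for separable quotients due to Saxon and Wilansky [12] and to Śliwa (see [13, Theorems 6 and 8]). The weights in Lemma 3.3 are modelled on the construction of copies of $\ell_p$ in Orlicz spaces by Lindenstrauss and Tzafriri [14, Theorem 4.a.9]. Section 2 fixes the notation and recalls the facts we need. Section 3 contains the results and their proofs.

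## 2. Preliminaries and definitions

Let $X$, $Y$ and $Z$ be real Banach spaces, and let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones with dual cones $C^*$ and $D^*$. We write $\operatorname{cone}(M)=\bigcup_{t\ge0}tM$. We assume that $C$ has a base $B$, that is, a nonempty convex set with $C=\operatorname{cone}(B)$ and $\delta:=\inf_{b\in B}\|b\|>0$. With $U$ the closed unit ball of $Y$, put
$$C_\varepsilon(B)=\operatorname{cone}(B+\varepsilon U)\quad(0<\varepsilon<\delta),$$
$$C^\Delta(B)=\{f\in Y^*:\inf f(B)>0\},\qquad C^\sharp=\{f\in Y^*: f>0\text{ on }C\setminus\{0\}\}.$$
Note that $C^\Delta(B)\subset C^\sharp$.

For $F:X\to2^Y$ with domain $S$ and $G:X\to 2^Z$, consider the problem
$$\text{(SVOP)}\qquad \min F(x)\quad\text{s.t. } x\in S,\quad G(x)\cap-D\neq\emptyset .$$
Denote its feasible set by $A$, and put
$$E=\{(x,y,z):x\in S,\ y\in F(x)+C,\ z\in G(x)+D\}.$$

**Definition 2.1.** (SVOP) is *closed convex* if $E$ is closed and convex. It satisfies *assumption* (C) of [2] if for every $u\in D^*\setminus\{0\}$ there are $x\in A$ and $z\in G(x)$ with $u(z)<0$.

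From now on $x_0\in A$, $y_0\in F(x_0)$ and $z_0\in G(x_0)\cap-D$.

**Definition 2.2** (see [2]). The pair $(x_0,y_0)$ is

(a) *Henig efficient* if $(F(A)-y_0)\cap-\operatorname{int}C_\varepsilon(B)=\emptyset$ for some $\varepsilon\in(0,\delta)$;

(b) *globally proper efficient* if $(F(A)-y_0)\cap-H_0=\{0\}$ for some pointed convex cone $H_0$ with $C\setminus\{0\}\subset\operatorname{int}H_0$;

(c) *$f$-efficient*, where $f\in C^*\setminus\{0\}$, if $f\ge0$ on $F(A)-y_0$;

(d) *strongly efficient* if $F(A)\subset y_0+C$.

The contingent epiderivative $D(F,G)(x_0,y_0,z_0)$ used in [2] is the set-valued map whose graph is the contingent cone to $E$ at $(x_0,y_0,z_0)$. When $E$ is convex, this cone is the closure of $\operatorname{cone}(E-(x_0,y_0,z_0))$, and it equals the Clarke tangent cone.

**Definition 2.3.** We call $(f,u)\in Y^*\times D^*$ a *multiplier pair* if $u(z_0)=0$ and $f(y)+u(z)\ge0$ whenever $x\in X$ and $(y,z)\in D(F,G)(x_0,y_0,z_0)(x)$.

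For convex $E$ and $u\in D^*$, this is equivalent to
$$f(y-y_0)+u(z)\ge0\quad\text{for all }(x,y,z)\in E. \tag{1}$$
Indeed, (1) gives $u(z_0)\ge0$, and hence $u(z_0)=0$ because $z_0\in-D$. In particular, the choice of $z_0$ does not matter.

The next notion describes the obstruction to multipliers. For a sequence $\{u_n\}$ of nonzero elements of $Z^*$, let $P_k$ be the set of finite nonnegative linear combinations of $u_k,u_{k+1},\dots$, and put
$$\tau_k(z)=\sup\{|h(z)|:h\in P_k,\ \|h\|\le1\}.$$

**Definition 2.4.** The sequence $\{u_n\}$ is *positively shrinking* if $\tau_k(z)\to0$ for every $z\in Z$. The cone $D$ has *property* (P) if $D^*$ contains no positively shrinking sequence.

The $\tau_k$ are seminorms, and $\tau_{k+1}\le\tau_k\le\|\cdot\|$. Hence their pointwise convergence to zero is uniform on compact sets. A sequence remains positively shrinking if we pass to a subsequence, multiply its terms by positive numbers, or replace the norm by an equivalent one.

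We use the following two known facts.

**Lemma 2.1** (see [15, Lemma 1]). *Let $W$ and $Z$ be Banach spaces, and let a closed convex subset of $W\times Z$ have bounded projection on $W$. Then its projection $N$ on $Z$ satisfies $\operatorname{int}\operatorname{cl}N=\operatorname{int}N$.*

**Lemma 2.2** (see [16, Section 1.5]). *A weak\* null sequence of unit vectors in $Z^*$ has a basic subsequence. In particular, along this subsequence there is a constant $K$ such that $\max_n|\alpha_n|\le K\|\sum_n\alpha_nu_n\|$ for all finite sums.*

**Remark 2.1.** The cone $D$ is SNC at the origin exactly when every weak\* null sequence in $D^*$ is norm null. A normalized positively shrinking sequence is weak\* null, so
$$\operatorname{int}D\neq\emptyset\ \Longrightarrow\ \text{SNC}\ \Longrightarrow\ \text{(P)}.$$
If $Z$ is separable, then (P) implies SNC. To see this, take a normalized weak\* null sequence in $D^*$. Pass to a basic subsequence with $\sum_n|u_n(z)|<\infty$ for every $z$ in a countable dense set. For these $z$ we have $\tau_k(z)\le K\sum_{n\ge k}|u_n(z)|\to0$, and by density the subsequence is positively shrinking.

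## 3. Positively shrinking sequences and optimality conditions

We first relate property (P) to supporting functionals. The main step is to satisfy infinitely many inequalities by one small perturbation, although only positive combinations of the functionals are under control.

**Lemma 3.1.** *Every positively shrinking sequence in $Z^*$ has a subsequence $\{u_n\}$ for which the union of the cones*
$$Q_k=\{z\in Z:u_n(z)\ge0\text{ for all }n>k\},\qquad k\ge1,$$
*is dense in $Z$.*

**Proof.** We choose alternately the terms of a subsequence and finite-dimensional subspaces $Z_1\subset Z_2\subset\cdots$ of $Z$ so that, after relabelling,
$$\|h\|\le2\|h|_{Z_m}\|\quad\text{for } h\in\operatorname{span}\{u_1,\dots,u_m\}, \tag{2}$$
$$\tau_{m+1}(w)\le2^{-m-2}\|w\|\quad\text{for } w\in Z_m. \tag{3}$$
Condition (2) can be met because the span is finite-dimensional. Condition (3) is then met by taking the next term far enough out, since the unit sphere of $Z_m$ is compact.

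Suppose that $h=h'+h''$ with $h'\in\operatorname{span}\{u_1,\dots,u_m\}$ and $h''\in P_{m+1}$. By (2) and (3), $\|h'\|\le2\|h\|+\|h''\|/4$. Since $\|h''\|\le\|h\|+\|h'\|$, we obtain
$$\|h''\|\le4\|h\|. \tag{4}$$

Now let $k\le m<l$, and let $v\in Z$ satisfy $u_n(v)\ge0$ for $k<n\le m$. We claim that there is $w\in Z_l$ with
$$\|w\|\le r:=8\tau_{m+1}(v),\qquad u_n(v+w)\ge0\quad\text{for }k<n\le l. \tag{5}$$
Otherwise the compact convex set
$$\{(u_n(v+w))_{k<n\le l}:w\in Z_l,\ \|w\|\le r\}$$
misses the nonnegative orthant. Strict separation gives a nonnegative combination $h$ of $u_{k+1},\dots,u_l$ with $h(v)+r\|h|_{Z_l}\|<0$. Split $h=h'+h''$ after the index $m$. Then $h'(v)\ge0$, so (4) and (2) give
$$h(v)\ge h''(v)\ge-4\|h\|\tau_{m+1}(v)\ge-r\|h|_{Z_l}\|.$$
This contradiction proves the claim.

Fix $z\in Z$ and $\varepsilon>0$. Choose $m_0<m_1<\cdots$ with $m_j\ge j+3$ and $\tau_{m_j+1}(z)\le\varepsilon2^{-j-5}$, and put $k=m_0$. Starting from $v_0=z$, we construct $v_j\in z+Z_{m_j}$ such that
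$$\|v_j-z\|\le\varepsilon(1-2^{-j}),\qquad u_n(v_j)\ge0\quad\text{for }k<n\le m_j.$$
Given $v_j$, condition (3) yields
$$\tau_{m_j+1}(v_j)\le\varepsilon2^{-j-5}+\varepsilon2^{-m_j-2}\le\varepsilon2^{-j-4}.$$
Thus (5), with $m=m_j$ and $l=m_{j+1}$, provides $v_{j+1}=v_j+w$ with $\|w\|\le\varepsilon2^{-j-1}$. The sequence $\{v_j\}$ converges to a point of $Q_k$ within distance $\varepsilon$ of $z$. $\square$

The following proposition gives two descriptions of (P) in the space $Z$ itself.

**Proposition 3.1.** *The following statements are equivalent.*

(i) *$D$ has property* (P).

(ii) *If $M\subset Z$ is closed and convex, $0\in M$, $M+D\subset M$ and $\operatorname{cone}(M)$ is dense, then $0\in\operatorname{int}M$.*

(iii) *No increasing sequence of closed convex cones $Q_k$ with $D\subset Q_k\ne Z$ has dense union.*

**Proof.** (i)⇒(ii). Let $M$ be as in (ii), and suppose that $0\notin\operatorname{int}M$. Separating $M$ from points outside it of norm at most $2^{-n}$, we get unit functionals $u_n$ with $u_n\ge-2^{-n}$ on $M$. Since $D\subset M$, they belong to $D^*$.

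Every bounded sequence $\{h_k\}$ in $Z^*$ with $\liminf_k\inf h_k(M)\ge0$ is weak\* null. Indeed, each of its weak\* cluster points is nonnegative on the dense set $\operatorname{cone}(M)$, and is therefore zero.

In particular, $\{u_n\}$ is weak\* null. Pass to a subsequence as in Lemma 2.2; the bounds $u_n\ge-2^{-n}$ on $M$ persist. If $h_k\in P_k$ and $\|h_k\|\le1$, then $h_k\ge-K2^{1-k}$ on $M$. Hence every such sequence $\{h_k\}$ is weak\* null. This says that $\{u_n\}$ is positively shrinking, contrary to (i).

(ii)⇒(iii). Suppose that such cones $Q_k$ have dense union. Choose unit functionals $u_n$ that are nonnegative on $Q_n$, and put
$$M=\{z:u_n(z)\ge-1/n\text{ for all }n\}.$$
This set is closed and convex, contains $0$, and satisfies $M+D\subset M$. If $z\in Q_k$, then $u_n(z)\ge0$ for $n\ge k$, so a small positive multiple of $z$ lies in $M$. Thus $\operatorname{cone}(M)$ is dense. But $M$ contains no ball about $0$, because $\|u_n\|=1$.

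(iii)⇒(i). If $D^*$ contained a positively shrinking sequence, the cones of Lemma 3.1 would contradict (iii). $\square$

Next we give a necessary condition that covers all the notions of efficiency under consideration.

**Proposition 3.2.** *Let $D$ have property* (P) *and let* (SVOP) *be closed convex. Let $H\subset Y$ be nonempty, open and convex, with $tH=H$ for $t>0$ and $H+C\subset H$. If $(F(A)-y_0)\cap-H=\emptyset$, then there is a nonzero multiplier pair $(f,u)$ with $f\ge0$ on $H$. Under assumption* (C), *it can be chosen with $f\ne0$.*

**Proof.** We have $(x_0,y_0,0)\in E$. The projection $N=G(S)+D$ of $E$ on $Z$ is convex and contains $D$. If $\operatorname{cone}(N)$ is not dense, some nonzero $u\in D^*$ is nonnegative on $N$, and $(0,u)$ satisfies (1). Assumption (C) excludes this case.

Suppose now that $\operatorname{cone}(N)$ is dense. Let $N_1$ be the projection on $Z$ of the closed convex set
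$$\{(x,y,z)\in E:\|x-x_0\|\le1,\ \|y-y_0\|\le1\}.$$
Then $0\in N_1$ and $N_1+D\subset N_1$. Contracting $E$ towards $(x_0,y_0,0)$ shows that $\operatorname{cone}(N_1)=\operatorname{cone}(N)$. Proposition 3.1 gives $0\in\operatorname{int}\operatorname{cl}N_1$, and Lemma 2.1 gives $0\in\operatorname{int}N_1$.

Consider the convex set
$$W=\{(y-y_0+h,z):(x,y,z)\in E,\ h\in H\}.$$
Choose $h_0$ with $h_0+2U\subset H$. Then $W\supset(h_0+U)\times N_1$, so $W$ has nonempty interior. Moreover $(0,0)\notin W$, since otherwise there would be $x\in A$ and $y'\in F(x)$ with $y'-y_0\in-(H+C)\subset-H$.

Hence some nonzero $(f,u)\in Y^*\times Z^*$ is nonnegative on $W$. Scaling $h$ shows that $f\ge0$ on $H$ and that (1) holds. Since $(x_0,y_0,d)\in E$ for all $d\in D$, we have $u\in D^*$. Finally, $f=0$ would imply $u\ge0$ on $N$ and thus $u=0$. Therefore $f\ne0$. $\square$

We can now show that (P) is exactly what is needed in place of $\operatorname{int}D\neq\emptyset$.

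**Theorem 3.1.** *Fix $Y$, $C$, $B$, $Z$ and $D$ as in Section 2. The following statements are equivalent.*

(i) *$D$ has property* (P).

(ii) *Every Henig efficient pair of every closed convex* (SVOP) *has a nonzero multiplier pair with $f\in C^\Delta(B)\cup\{0\}$.*

(iii) *Every Henig efficient pair of every closed convex* (SVOP) *satisfying* (C) *has a multiplier pair with $f\in C^\Delta(B)$.*

*If* (i) *fails, then* (ii) *and* (iii) *both fail for a problem with $X=\mathbb R$, $S=[0,1]$ and a single-valued linear objective.*

**Proof.** Assume (i), and apply Proposition 3.2 with $H=\operatorname{int}C_\varepsilon(B)$. A functional $f$ that is nonnegative on $H$ is nonnegative on $B+\varepsilon U$, so $\inf f(B)\ge\varepsilon\|f\|$. This proves (ii) and (iii).

Assume that (i) fails. By Proposition 3.1 there is a closed convex set $M$ such that $0\in M\setminus\operatorname{int}M$, $M+D=M$ and $\operatorname{cone}(M)$ is dense. A closed convex absorbing subset of a Banach space is a neighborhood of $0$. Hence there is $e\in Z$ with $te\notin M$ for all $t>0$. Fix $b\in B$ and define
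$$F(x)=\{-xb\},\qquad G(x)=M-xe,\qquad x\in S=[0,1]. \tag{6}$$
The set
$$E=\{(x,y,z):x\in[0,1],\ y+xb\in C,\ z+xe\in M\}$$
is closed and convex. A point $x$ is feasible exactly when $xe\in M$, so $A=\{0\}$. Thus $(0,0)$ is efficient in every sense of Definition 2.2. No nonzero functional is nonnegative on $G(0)=M$, so (C) holds.

Let $(f,u)$ satisfy (1). Taking $x=0$ and $y=0$ gives $u\ge0$ on $M$, and hence $u=0$. Taking $x=1$ and $y=-b$ then gives $f(b)\le0$. Therefore $f\notin C^\sharp$, and both (ii) and (iii) fail. $\square$

The next corollary extends Corollaries 3.1 and 3.3–3.5 of [2], for closed problems in Banach spaces, to the largest possible class of cones.

**Corollary 3.1.** *Let $D$ have property* (P), *and let* (SVOP) *be closed convex and satisfy* (C). *Then $(x_0,y_0)$ is*

(a) *Henig efficient if and only if there is a multiplier pair with $f\in C^\Delta(B)$;*

(b) *globally proper efficient if and only if there is a multiplier pair with $f\in C^\sharp$;*

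(c) *$f$-efficient, for a given $f\in C^*\setminus\{0\}$, if and only if $(f,u)$ is a multiplier pair for some $u$;*

(d) *strongly efficient if and only if such a $u$ exists for every $f\in C^*\setminus\{0\}$.*

*If $D$ does not have property* (P), *all four statements fail for problem* (6), *with any $f\in C^\sharp$ in* (c).

**Proof.** Necessity in (a) is Theorem 3.1. For (b) and (c), apply Proposition 3.2 with $H=\operatorname{int}H_0$ and $H=\{y:f(y)>0\}$, respectively. A nonzero functional that is nonnegative on the first set belongs to $C^\sharp$. One that is nonnegative on the second is a positive multiple of $f$.

Conversely, $(x,y,0)\in E$ whenever $x\in A$ and $y\in F(x)$. So (1) implies that $f\ge0$ on $F(A)-y_0$, which gives (c). For (b), take $H_0=\{y:f(y)>0\}\cup\{0\}$. For (a), take $\varepsilon>0$ with $\varepsilon\|f\|<\inf f(B)$, so that $f>0$ on $\operatorname{int}C_\varepsilon(B)$.

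Statement (d) follows from (c) and the bipolar theorem. The last assertion follows from the proof of Theorem 3.1. $\square$

For lattice cones, the failure of (P) has only two sources. We need two standard facts about a Banach lattice $Z$ (see [17, Proposition 2.3.11 and Theorem 2.4.14] and [18, Chapter 4]). If the norm of $Z^*$ is not order continuous, there is a positive projection of $Z$ onto a sublattice that is lattice isomorphic to $\ell_1$. If it is order continuous, then $Z^*$ contains no copy of $c_0$, and for every positive $v\in Z^*$ and every $\eta>0$ there is $a\ge0$ in $Z$ such that
$$v((w-a)^+)\le\eta\quad\text{whenever } w\ge0,\ \|w\|\le1. \tag{7}$$

**Theorem 3.2.** *The positive cone $D$ of a Banach lattice $Z$ has property* (P) *if and only if no positive linear operator maps $Z$ onto $c_0$ or onto an infinite-dimensional reflexive Banach lattice.*

**Proof.** Let $T:Z\to W$ be such an operator. The positive cone of $W^*$ contains a positively shrinking sequence. For $W=c_0$, take the unit vectors of $\ell_1$. For reflexive $W$, take an infinite disjoint sequence of nonzero positive elements of $W^*$. It is a basic sequence in a reflexive space, so its bounded tail combinations tend weakly to zero. Since $T^*$ is a positive weak\* continuous isomorphic embedding, it carries either sequence to a positively shrinking sequence in $D^*$.

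Conversely, let $\{u_n\}\subset D^*$ be normalized and positively shrinking. Suppose first that the norm of $Z^*$ is not order continuous. Then a positive operator maps $Z$ onto $\ell_1$. Sending the unit vectors of $\ell_1$ to a dense sequence in the positive part of the unit ball of $c_0$ defines a positive surjection $\ell_1\to c_0$. The composition is the required operator.

Suppose now that the norm of $Z^*$ is order continuous. For $v\in D^*$, (7) gives $\|u_n\wedge v\|\le u_n(a)+\eta$, and hence $\|u_n\wedge v\|\to0$. We apply the usual disjointification (see [19]). Pass to a subsequence with $\|u_n\wedge u_m\|\le2^{-n-m}$ for $n\ne m$, and put
$$v_n=\Big(u_n-\sum_{m\ne n}u_n\wedge u_m\Big)^+ .$$
These elements are disjoint, because $v_n\le u_n-u_n\wedge u_m$ for $m\neq n$. Also $\|u_n-v_n\|\le2^{-n}$, so $\|v_n\|\ge1/2$. If a nonnegative combination $\sum_{n\ge k}\alpha_nv_n$ has norm at most $1$, then all $\alpha_n\le2$, and the combination lies within $2^{2-k}$ of $\sum_{n\ge k}\alpha_nu_n$. Thus $\{v_n\}$ is positively shrinking.

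The closed span $V$ of $\{v_n\}$ is a sublattice of $Z^*$ with an unconditional basis, and it contains no copy of $c_0$. If $V$ is reflexive, define $T:Z\to V^*$ by $(Tz)(v)=v(z)$. This operator is positive. Its adjoint is the inclusion of $V$ in $Z^*$, so $T$ is onto.

If $V$ is not reflexive, its basis is not shrinking, by James's theorems [14, Theorems 1.b.5 and 1.c.10]. So there are successive normalized blocks $h_j$ and a functional $\zeta\in V^*$ with $\inf_j\zeta(h_j)>0$. Passing to absolute values, we may take $h_j$ and $\zeta$ positive. Being disjoint, $\{h_j\}$ is then equivalent to the unit vector basis of $\ell_1$. It is weak\* null because $\{v_n\}$ is positively shrinking. Hence $Tz=(h_j(z))_j$ defines a positive operator into $c_0$. Its adjoint is an isomorphic embedding, so $T$ is onto. $\square$

We turn to Orlicz spaces. Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and not identically zero, with $\Phi(0)=0$. On a measure space $(\Omega,\mu)$ put
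$$\rho(z)=\int_\Omega\Phi(|z|)\,d\mu,\qquad \|z\|=\inf\{t>0:\rho(z/t)\le1\}.$$
The Orlicz space $L_\Phi(\Omega)$ consists of all measurable $z$ with $\|z\|<\infty$. It is a Banach lattice, and its unit ball is $\{z:\rho(z)\le1\}$.

The following lemma gives a sufficient condition for (P).

**Lemma 3.2.** *Suppose that for every $p>1$ there is $c_p\ge1$ such that*
$$\rho(\lambda w)\le c_p\lambda^p\quad\text{whenever }\rho(w)\le1,\ 0<\lambda\le1. \tag{8}$$
*Then the positive cone $D$ of $L_\Phi(\Omega)$ has property* (P).

**Proof.** Let $D_1$ be the set of elements of $D$ of norm at most $1$. For $w_1,\dots,w_m\in D_1$ and $0<\lambda\le1$, we have $\rho(\lambda(w_1\vee\dots\vee w_m))\le mc_p\lambda^p$. Therefore
$$\|w_1\vee\dots\vee w_m\|\le(c_pm)^{1/p}. \tag{9}$$

It follows that for each $v\in D^*$ and $\eta>0$ there is $a\in D$ satisfying (7). Otherwise, starting from $a_0=0$, we could choose $w_m\in D_1$ so that $a_m=a_{m-1}\vee w_m$ satisfies $v(a_m)>v(a_{m-1})+\eta$. This would give $m\eta\le\|v\|(c_2m)^{1/2}$ for all $m$, which is impossible. Note that (7) remains true when $a$ is increased.

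Suppose that $\{u_n\}\subset D^*$ is normalized and positively shrinking. There is an integer $N\ge1$ such that
$$h(w)\le\tfrac14\|h\|\quad\text{whenever }h\in P_N,\ w\ge0,\ \rho(w)\le2^{-N}. \tag{10}$$
If not, for each $k$ there would be a unit functional $h_k\in P_k$ and $w_k\ge0$ with $\rho(w_k)\le2^{-k}$ and $h_k(w_k)>1/4$. The function $w=\sup_kw_k$ would satisfy $\rho(w)\le1$ and $\tau_k(w)>1/4$ for all $k$, a contradiction.

Define
$$s(m)=\sup_k\ \inf\{\|u_{n_1}+\dots+u_{n_m}\|:n_1,\dots,n_m\ge k\},$$
where repeated indices are allowed. Then $s(1)=1$. Evaluate such a sum at $w_1\vee\dots\vee w_m$, where $w_i\in D_1$ and $u_{n_i}(w_i)$ is arbitrarily close to $1$. By (9),
$$s(m)\ge m(c_pm)^{-1/p}. \tag{11}$$

Put $d=2^{N+2}$. We show that
$$s(dm)\le\tfrac d2\,s(m). \tag{12}$$
Fix $k\ge N$ and $\eta>0$. There are sums of $m$ terms with arbitrarily large indices and norm at most $s(m)+\eta$. These sums tend weak\* to zero as their least index tends to infinity. We can therefore choose alternately such sums $h_1,\dots,h_d$, with all indices at least $k$, and elements $0=a_0\le a_1\le\dots\le a_d$ so that
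$$h_j(a_{j-1})\le\eta,\qquad h_j((w-a_j)^+)\le\eta\quad\text{for all }w\in D_1.$$

Given $w\in D_1$, put $w_j=w\wedge a_j-w\wedge a_{j-1}$. Since $w=w\wedge a_{j-1}+w_j+(w-a_j)^+$, we have
$$h_j(w)\le h_j(w_j)+2\eta .$$
The $w_j$ are nonnegative and $\sum_jw_j\le w$. As $\Phi$ is superadditive, $\sum_j\rho(w_j)\le1$. Hence $\rho(w_j)>2^{-N}$ for at most $2^N=d/4$ indices. For these indices we use $h_j(w_j)\le\|h_j\|$, and for the others we use (10). Taking the supremum over $w\in D_1$ gives
$$\|h_1+\dots+h_d\|\le\tfrac d2(s(m)+\eta)+2d\eta .$$
Since $k$ and $\eta$ were arbitrary, (12) follows.

By (12), $s(d^r)\le(d/2)^r$ for all $r\ge1$. Together with (11), this gives $(2^p/d)^r\le c_p$ for all $r$, which is false for $p=N+3$. $\square$

From now on $\Phi$ is an *N-function*: in addition, $\Phi(t)>0$ for $t>0$, and $\Phi(t)/t$ tends to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$. Let $\Omega$ be $[0,1]$, $\mathbb N$ or $[0,\infty)$, with Lebesgue or counting measure. Let $I_\Omega$ be $[1,\infty)$, $(0,1]$ or $(0,\infty)$, respectively. The corresponding *lower Matuszewska–Orlicz index* $\alpha_\Omega(\Phi)$ is the supremum of those $p$ for which
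$$\sup\Big\{\frac{\Phi(s)s^{-p}}{\Phi(t)t^{-p}}:\ s,t\in I_\Omega,\ s\le t\Big\}<\infty. \tag{13}$$

When this index is finite, a positively shrinking sequence can be built from simple functions.

**Lemma 3.3.** *If $\alpha_\Omega(\Phi)<\infty$, then the positive cone of $L_\Phi(\Omega)$ does not have property* (P).

**Proof.** Choose $p>1$ for which (13) fails, and put $q=p/(p-1)$. Let $\Psi(v)=\sup_{t\ge0}(tv-\Phi(t))$ be the complementary N-function. Write $\rho^*(g)=\int\Psi(|g|)\,d\mu$ and $\psi(v)=\Psi(v)v^{-q}$. The definition of $\Psi$ and the monotonicity of $\Phi(t)/t$ give
$$\Psi(\Phi(t)/t)\le\Phi(t)\le\Psi(2\Phi(t)/t).$$
For $s\le t$ in $I_\Omega$, put $a=\Phi(s)/s$ and $b=2\Phi(t)/t$. Then $a<b$ and
$$\frac{\psi(b)}{\psi(a)}\ge2^{-q}\Big(\frac{\Phi(s)s^{-p}}{\Phi(t)t^{-p}}\Big)^{q-1}.$$
So $\psi(a)/\psi(b)$ can be made arbitrarily small. Moreover, $a\ge\Phi(1)$ if $\Omega=[0,1]$, and $b\le2\Phi(1)$ if $\Omega=\mathbb N$.

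Put $t_j=2^ja$ for $j\in\mathbb Z$, choose $J$ with $b\le t_J<2b$, and define
$$m_j=\frac{2^{(J-j)q}}{\Psi(t_J)},\qquad 0\le j\le J.$$
Then
$$\Psi(a)\sum_jm_j\le2m_0\Psi(a)=\frac{2\psi(a)}{\psi(t_J)}\le\frac{2^{q+1}\psi(a)}{\psi(b)}.$$
For each $n\ge1$ we can thus choose these data so that
$$\Psi(a)\sum_jm_j\le2^{-n}\min\{1,\Psi(\Phi(1))\}. \tag{14}$$
We suppress their dependence on $n$.

Let $K=1+\Psi(4\Phi(1))$. There are sets $A_{n,j}\subset\Omega$, pairwise disjoint over all $n$ and $j$, such that
$$m_j\le\mu(A_{n,j})\le Km_j.$$
For $\Omega=[0,\infty)$ this is clear. For $\Omega=[0,1]$, (14) gives $\sum_jm_j\le2^{-n}$, so we can take $\mu(A_{n,j})=m_j$. For $\Omega=\mathbb N$ we have $m_j\ge1/\Psi(4\Phi(1))$, so we can take sets with $\lceil m_j\rceil$ elements.

Define
$$g_n=\sum_{j=0}^Jt_j\mathbf 1_{A_{n,j}}.$$
Integration against $g_n$ is a nonzero positive continuous functional on $L_\Phi(\Omega)$, and $\rho^*(g_n)\ge m_J\Psi(t_J)=1$. We prove that $\{g_n\}$ is positively shrinking.

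For an integer $i\ge0$ put $\sigma_i=\sum_{j=0}^{J-i}m_j\Psi(t_j)$, an empty sum being zero. These numbers are nonincreasing in $i$. In the sum $\sum_{j=0}^Jm_j\Psi(t_{j-i})$, the terms with $j\ge i$ add up to $2^{-iq}\sigma_i$. By (14), the remaining terms add up to at most $2^{-n}$. Hence
$$2^{-iq}\sigma_i\le\rho^*(2^{-i}g_n)\le K(2^{-iq}\sigma_i+2^{-n}).$$
Given $0<\beta\le1$ and an integer $l\ge1$, choose $i\ge0$ with $2^{-i}\le\beta<2^{1-i}$. The upper estimate at $i+l-1$ and the lower estimate at $i$ give
$$\rho^*(2^{-l}\beta g_n)\le K2^{-(l-1)q}\rho^*(\beta g_n)+K2^{-n}. \tag{15}$$

Let $h=\sum_{n\ge k}\beta_ng_n$ be a finite nonnegative combination whose norm as a functional is at most $1$. Choose a simple function $w\ge0$, vanishing where $h$ does, with $hw=\Phi(w)+\Psi(h)$. Then
$$\rho(w)+\rho^*(h)=\int hw\,d\mu\le\|w\|\le1+\rho(w),$$
so $\rho^*(h)\le1$. In particular, all $\beta_n\le1$. Summing (15) over the disjoint supports yields
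$$\rho^*(2^{-l}h)\le K2^{-(l-1)q}+K2^{1-k}.$$

Let $\Omega_k$ be the union of the sets $A_{n,j}$ with $n\ge k$. For $\|z\|\le1$, Young's inequality now gives
$$\tau_k(z)\le2^l\big(\rho(z\mathbf 1_{\Omega_k})+K2^{-(l-1)q}+K2^{1-k}\big).$$
The sets $\Omega_k$ decrease to the empty set. By dominated convergence,
$$\limsup_k\tau_k(z)\le K2^{\,q-l(q-1)}.$$
Letting $l\to\infty$ shows that $\tau_k(z)\to0$. $\square$

The two lemmas give the exact threshold in the Orlicz scale.

**Theorem 3.3.** *Let $\Phi$ be an N-function, let $\Omega$ be $[0,1]$, $\mathbb N$ or $[0,\infty)$, and let $D$ be the positive cone of $Z=L_\Phi(\Omega)$. The equivalent statements of Theorem 3.1 hold if and only if $\alpha_\Omega(\Phi)=\infty$.*

**Proof.** Necessity is Lemma 3.3. Suppose that the index is infinite, so that (13) holds for every $p$. It suffices to verify (8), possibly for another function that defines the same space with an equivalent norm.

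For $\Omega=[0,\infty)$, (8) follows by integrating the inequality $\Phi(\lambda t)\le c_p\lambda^p\Phi(t)$ given by (13).

For $\Omega=\mathbb N$, normalize $\Phi(1)=1$. All coordinates of an element of the unit ball then have modulus at most $1$, and the same argument applies.

For $\Omega=[0,1]$, use $\widetilde\Phi=(\Phi-\Phi(1))^+$, which defines an equivalent norm because the measure is finite. Let $0<\lambda\le1$. If $\lambda t\le1$, then $\widetilde\Phi(\lambda t)=0$. If $\lambda t>1$, then
$$\widetilde\Phi(\lambda t)\le\frac{\Phi(\lambda t)}{\Phi(t)}\widetilde\Phi(t)\le c_p\lambda^p\widetilde\Phi(t).$$
Thus Lemma 3.2 applies in all three cases. $\square$

For example, the rules hold for the space of sub-Gaussian random variables on $[0,1]$, where $\Phi(t)=e^{t^2}-1$. The following corollary shows that they extend beyond sequential normal compactness.

**Corollary 3.2.** *Let $\Omega$ be $\mathbb N$ or $[0,\infty)$, and let $\Phi$ be an N-function with $\alpha_\Omega(\Phi)=\infty$. The positive cone of $L_\Phi(\Omega)$ is not SNC at the origin, but it has property* (P). *Hence the multiplier rules of Theorem 3.1 and Corollary 3.1 hold for it. One may take $\Omega=\mathbb N$ and $\Phi(t)=t^2e^{-1/t}$.*

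**Proof.** Property (P) follows from Theorem 3.3. Put $A_n=\Omega\cap[n,n+1)$ and $u_n(z)=\int_{A_n}z\,d\mu$. These positive functionals all have the same nonzero norm. For $\|z\|\le1$, Jensen's inequality gives
$$\Phi(|u_n(z)|)\le\rho(z\mathbf 1_{A_n})\to0.$$
So $\{u_n\}$ is weak\* null, and the cone is not SNC.

The function $t^2e^{-1/t}$ has derivative $(2t+1)e^{-1/t}$, which increases from $0$ to $\infty$, so it is an N-function. For each $p$, the function $t^{2-p}e^{-1/t}$ is increasing near $0$, and it is positive and continuous on $(0,1]$. This gives (13) for $\Omega=\mathbb N$. $\square$

**Remark 3.1.** Closedness of $E$ cannot be omitted for any Banach lattice cone $D$ with empty interior. It suffices to find a dense convex cone $M$ with $D\subset M\ne Z$ and to use it in (6), with $e\notin M$.

Let $\kappa$ be the least cardinality of a set $R$ such that $D+\operatorname{span}R$ is dense. If $\kappa$ is finite, take $M=D+\operatorname{span}R$. This is not all of $Z$, since otherwise $\sum_{r\in R}|r|$ would be an order unit, and hence an interior point of $D$.

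If $\kappa$ is infinite, list as $\{V_\gamma\}_{\gamma<\kappa}$ the open balls with rational radii centered at rational combinations of elements of $R$. Choose recursively
$$e_\gamma\in V_\gamma\setminus\big(-D+\operatorname{span}\{e_\beta:\beta<\gamma\}\big).$$
If this were impossible, the earlier vectors and the center of $V_\gamma$ would form a set $R'$ with $|R'|<\kappa$ and $D+\operatorname{span}R'=Z$. The convex cone $M$ generated by $D$ and all the $e_\gamma$ is dense. It does not contain $-e_0$, because the largest index in the resulting relation would violate the choice above.

We close with a comment on the scope of assumption (C). It is tested against all of $D^*$, which in the Orlicz examples includes singular functionals, and the multiplier $u$ is taken from the same cone. The proof of Proposition 3.2 shows that, for closed convex problems and cones with property (P), assumption (C) already forces Robinson's condition $0\in\operatorname{int}(G(S)+D)$. Problem (6) shows that for every other cone it does not even guarantee a Fritz John rule.
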